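# Belief Updating from Repeated Query Answers: Exact or Inapproximable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Beta probabilistic databases place a prior on the probability of each tuple and revise it when query answers are observed. Meneghetti, Kennedy and Gatterbauer proved that the revision caused by one answer to a conjunctive query takes polynomial time for read-once lineages and is #P-hard in general. We extend this dichotomy to repeated answers that depend on the same hidden probabilities, and strengthen its hard side to inapproximability. The result covers every fixed set of first-order, monadic second-order or Datalog queries, with mixtures of Beta distributions as priors. We show that (i) if the queries are invariant under unfolding the database into a tree, the exact posterior is computable in polynomial time; (ii) otherwise it is NP-hard to tell whether an updated tuple probability is at most $1/n$ or at least $1-1/n$, where $n$ is the number of tuples; (iii) single Beta priors and positive answers already give this hardness for every non-hierarchical self-join-free conjunctive query and every unbounded Datalog query.

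## 1. INTRODUCTION

The probabilities stored in a probabilistic database are rarely known in advance. The *Beta probabilistic databases* (B-PDBs) of Meneghetti, Kennedy and Gatterbauer [14] learn them from query answers. Each tuple $x_i$ has a hidden probability $\theta_i$ with a Beta prior. After one answer with lineage $\varphi$, the posterior of $\theta_i$ is a mixture of two Beta densities, with weight $\mathbb P[x_i\mid\varphi]$ [14, Thm. 1]. For conjunctive queries this weight is computable in polynomial time when $\varphi$ is read-once, and is #P-hard in general [14, Thm. 2].

This paper asks what happens when the same queries are answered many times, and when they go beyond conjunctions.

**Example 1 (Running example)** *A recruiting service keeps uncertain relations $R$ (job seekers), $S$ (who works where) and $T$ (firms that are hiring). It polls independent sources with queries such as*

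$$q_1=\exists XY\,R(X)S(X,Y),\qquad q_2=\exists XY\,S(X,Y)T(Y),$$
$$q_3=\exists XY\,R(X)S(X,Y)T(Y),\qquad q_4=\forall XYZ\,\big(S(X,Y)S(X,Z)\to Y=Z\big).$$

*All answers reflect the same hidden probabilities, so the updates they cause interact.*

We study two problems:

1. **Exact updating:** compute the posterior density of a given $\theta_i$.
2. **Approximate updating:** estimate its mean, however coarsely.

Hardness of the first problem does not settle the second. After one positive answer to a union of conjunctive queries (UCQ), $\mathbb P[x_i\mid\varphi]$ is a ratio of two DNF probabilities, which can be approximated in randomized polynomial time [11]. We show that repetition removes this middle ground.

Our contributions are:

1. **A dichotomy.** For first-order (FO), monadic second-order (MSO) and homomorphism-closed queries of any arity, updating is either exactly solvable in polynomial time or NP-hard to approximate within additive error below $1/2-1/n$ (Theorem 1).
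2. **A general hardness criterion.** The hard side holds for arbitrary queries, with no assumption of monotonicity or definability. It uses priors with two Beta components.
3. **Single Beta priors.** For the queries and priors of [14], the same alternative holds, with the hierarchical queries as the tractable class. We also exhibit a safe UCQ that is inapproximable under these priors (Theorem 2).

## 2. BACKGROUND

### 2.1 Queries

Fix a relational schema, a countably infinite domain and a finite set $C$ of constants. An *instance* is a finite set of tuples. A *query* is any Boolean function of instances that is invariant under the domain permutations fixing $C$. A *workload* $\mathcal Q=\{q_1,\dots,q_k\}$ is a fixed finite set of queries, so all bounds refer to data complexity. FO and MSO queries use the active-domain semantics.

A query is *homomorphism-closed* if its truth is preserved by homomorphisms that fix $C$. UCQs and Datalog queries have this property. A self-join-free conjunctive query is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint.

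We use three known results.

**Lemma 1**

1. *[18] A hierarchical self-join-free conjunctive query has a read-once lineage formula, computable in polynomial time.*
2. *[12] Fix a vocabulary, a quantifier rank and a bound on the number of named elements. There are finitely many MSO types of that rank. If two structures have the same named elements and share no others, their types determine the type of their union. The type of a structure determines its type after a name is forgotten.*
3. *[10] Given a bipartite graph and an integer $m$, it is NP-complete to decide whether the graph contains $K_{m,m}$.*

### 2.2 Ranked Instances

An instance is *ranked* if it avoids $C$ and its elements can be linearly ordered so that the arguments of every tuple strictly increase. A $C$-free instance that maps homomorphically to a ranked one is ranked.

Following [6], we reduce to ranked instances. Order the domain, and encode each $R$-tuple as $R^\tau(e_1,\dots,e_r)$. Here $e_1<\dots<e_r$ are its distinct elements outside $C$, and $\tau$ records which constant or which $e_i$ fills each column. Decoding is injective on every ranked instance. Replace each query by its composition with decoding.

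Instances and ranked instances then correspond tuple by tuple, with the same lineages. The new queries are invariant under isomorphism, and they inherit MSO-definability and closure under homomorphisms. From now on we assume this replacement has been made, although we write examples over the original schema.

## 3. REPEATED ANSWERS AND UNFOLDING

A *database* is an instance $D=\{x_1,\dots,x_n\}$ with independent priors on $\theta_1,\dots,\theta_n$. Each prior is a finite mixture of Beta densities $\mathcal Be(a,b)$, with rational weights and hyper-parameters written in binary. The database is *plain* if every prior has one component. Plain databases are exactly B-PDBs, and mixtures are what their marginal posteriors become after an update.

The vector $\boldsymbol\theta$ is drawn once. Then $N=ks$ worlds are drawn independently, each containing $x_i$ with probability $\theta_i$. Each $q_j$ is evaluated on its own $s$ worlds, and the evidence $\mathcal E$ reports the number $t_j$ of positive answers. With $F_j(\boldsymbol\theta)=\mathbb P[q_j\mid\boldsymbol\theta]$,

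$$\mathbb P[\mathcal E\mid\boldsymbol\theta]=\prod_{j=1}^k\binom{s}{t_j}F_j(\boldsymbol\theta)^{t_j}\big(1-F_j(\boldsymbol\theta)\big)^{s-t_j}.$$

We write $s$ in unary and assume $\mathbb P[\mathcal E]>0$. The updated probability of $x_i$ is the posterior mean $\langle\theta_i\rangle_{\mathcal E}$.

For $N=1$ and a plain database, this mean is $(a_i+\mathbb P[x_i\mid\varphi])/(a_i+b_i+1)$, so we recover the problem of [14, Thm. 2]. For $N>1$, the model of [14] redraws $\boldsymbol\theta$ for each world and then fits a Beta density to the result. We keep $\boldsymbol\theta$ fixed, as in the later exchangeable semantics of [13].

**Definition 1** *The input is a database, evidence and a tuple $x_i$. $\mathsf{Update}(\mathcal Q)$ asks for $p[\theta_i\mid\mathcal E]$ as an explicit Beta mixture. $\mathsf{Gap}(\mathcal Q)$ asks to distinguish $\langle\theta_i\rangle_{\mathcal E}\le 1/n$ from $\langle\theta_i\rangle_{\mathcal E}\ge1-1/n$.*

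**Definition 2 (Unfolding)** *Let $\pi$ assign a column order to each relation. If a tuple reads $d_1,\dots,d_r$ in this order, replace each $d_j$ by the sequence $(d_1,\dots,d_j)$, regarded as a new element. Doing so for all tuples of $D$ gives $\mathrm{unf}_\pi(D)$. A workload is* unfoldable *if, for some $\pi$, we have $q(D)=q(\mathrm{unf}_\pi(D))$ for all $q\in\mathcal Q$ and all ranked $D$.*

This construction was used in [1] for inversion-free UCQs.

**Theorem 1 (Dichotomy)** *Let $\mathcal Q$ be any workload.*

1. *If $\mathcal Q$ is unfoldable and each of its queries is MSO-definable or homomorphism-closed, then $\mathsf{Update}(\mathcal Q)$ is solvable in polynomial time.*
2. *If $\mathcal Q$ is not unfoldable, then $\mathsf{Gap}(\mathcal Q)$ is NP-hard, even when every prior has at most two components.*

**Theorem 2 (Plain databases)**

1. *Let $q$ be a self-join-free conjunctive query. If $q$ is hierarchical, $\mathsf{Update}(\{q\})$ is solvable in polynomial time. Otherwise $\mathsf{Gap}(\{q\})$ is NP-hard on plain databases, even when all answers are positive.*
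2. *The same hardness holds for every homomorphism-closed query that is not equivalent to a UCQ.*
3. *The query $q_V=q_1\vee q_2\vee\exists XY\,R(X)T(Y)$ is safe, that is, its probability on tuple-independent databases is computable in polynomial time. Yet $\mathsf{Gap}(\{q_V\})$ is NP-hard on plain databases.*

**Example 1 (continued)** *The workload $\{q_1,q_4\}$ is unfoldable: read the person before the firm. The workload $\{q_1,q_2\}$ is not, although both queries are hierarchical. Every unfolding of $\{R(u),S(u,v),T(v)\}$ falsifies one of them, and therefore also falsifies $q_3$.*

## 4. THE STRUCTURE OF UNFOLDABLE WORKLOADS

### 4.1 Fragments

A *cell* is a tuple together with one of its columns. A *fragment* of $D$ is a pair $(M,P)$, where $M\subseteq D$ and $P$ partitions the cells of $M$ so that the cells of each block hold the same element. We view it as an instance whose elements are the blocks. It maps homomorphically to $D$.

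A fragment with $M=D$ is a *splitting*. It keeps two tuples *joined at $X$* if their cells holding $X$ lie in one block. A fragment is *proper* if it drops a tuple or splits an element.

For any query $q$, define integers $c_q(H)$ by

$$q(D)=\sum_{H\text{ a fragment of }D}c_q(H).\tag{1}$$

Proper fragments have fewer tuples, or the same tuples and more elements. So (1) defines $c_q$ by recursion, and $c_q$ is invariant under isomorphism. Taking expectations over the worlds of $D$ gives

$$\mathbb P[q\mid\boldsymbol\theta]=\sum_{(M,P)}c_q(M,P)\prod_{x_i\in M}\theta_i.\tag{2}$$

Let $\mathcal F$ be the family of instances $H$ with $c_q(H)\ne0$ for some $q\in\mathcal Q$.

An instance is *$\pi$-tree-like* if any two tuples that share an element agree, in the order $\pi$, on the whole prefix ending at that element. The unfolding of $D$ is a tree-like splitting of $D$. In a tree-like fragment of $D$, cells in one block have equal prefixes in $D$. Hence:

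$$\text{every $\pi$-tree-like fragment of $D$ is a fragment of }\mathrm{unf}_\pi(D).\tag{3}$$

### 4.2 Inversions

A *port* is a triple $(R,i,j)$ with distinct columns $i,j$ of $R$. Its *reverse* is $(R,j,i)$. An $R$-tuple *carries* $(X,Y)$ at this port if it has $X$ in column $i$ and $Y$ in column $j$.

**Definition 3** *Two ports are* linked *if some $H\in\mathcal F$ has tuples carrying the same pair at these ports. A port is* anchored *if some $H\in\mathcal F$ has a tuple carrying a pair $(X,Y)$ at it, and a tuple containing $X$ but not $Y$. An* inversion *is a path of linked ports $\sigma_1,\dots,\sigma_\ell$ such that $\sigma_1$ and the reverse of $\sigma_\ell$ are anchored.*

This is the notion of inversion in [9], applied to $\mathcal F$ in place of the disjuncts of a UCQ.

**Lemma 2** *A workload with no inversion is unfoldable.*

Proof. For columns of $R$, write $i\succ j$ if a path of links leads from $(R,i,j)$ to an anchored port. Reversal preserves links, so the absence of inversions makes $\succ$ asymmetric.

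We claim that $i\succ j$ implies $i\succ h$ or $h\succ j$ for every third column $h$. We use induction on the length of the path. Let $g$ carry $(X,Y)$ at $(R,i,j)$, and let $Z$ be its element in column $h$.

- Suppose $g$ and $\alpha$ witness that the port is anchored. If $\alpha$ omits $Z$, then $i\succ h$. Otherwise $h\succ j$.
- Suppose $g$ and $g'$ witness the first link. If $g'$ omits $Z$, then $i\succ h$. Otherwise apply the induction hypothesis to the three columns of $g'$. The conclusion transfers to $g$, because both tuples carry $(X,Z)$ and $(Z,Y)$.

Thus $\succ$ is a strict weak order. Let $\pi$ list the columns in decreasing order, breaking ties by column number.

Let $g,g'\in H\in\mathcal F$ share $Y$, and let $X$ precede $Y$ in $g$. Then $g'$ contains $X$, since otherwise the column of $Y$ in $g$ would be $\succ$ that of $X$. The two tuples link their ports, so $\succ$ compares $X$ and $Y$ in the same way in both. Ties are broken alike because $H$ is ranked. So $X$ precedes $Y$ in $g'$ too. Applying this to every pair in the prefix shows that $H$ is tree-like.

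By (1) and (3), $q(D)-q(\mathrm{unf}_\pi(D))$ is a sum of coefficients of fragments that are not tree-like. All of them vanish. □

### 4.3 Homomorphism-closed Queries

A *fork* on elements $X,Y$ consists of tuples $\alpha,g,\beta$, where $g$ contains both elements, $\alpha$ contains $X$ but not $Y$, and $\beta$ contains $Y$ but not $X$. Tree-like instances have no forks.

An instance is *critical* for $q$ if it satisfies $q$ and none of its proper fragments does. Every instance satisfying $q$ has a critical fragment.

**Lemma 3** *Let $q$ be homomorphism-closed.*

1. *$q$ is invariant under $\mathrm{unf}_\pi$ if and only if all its critical instances are $\pi$-tree-like.*
2. *If no critical instance has a fork, then $q$ is equivalent to a UCQ.*

Proof. (1) Under invariance, the unfolding of a critical $H$ satisfies $q$, so it cannot be a proper fragment. Hence $H$ is tree-like. Conversely, if $D$ satisfies $q$, then by (3) its critical fragment is a fragment of $\mathrm{unf}_\pi(D)$. The other implication holds because $\mathrm{unf}_\pi(D)$ maps to $D$.

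(2) Order the elements of a critical $H$ by decreasing number of tuples containing them, with ties fixed arbitrarily. If $X$ precedes $Y$ and they share a tuple, then every tuple containing $Y$ contains $X$, since there is no fork. After adding a root, the elements therefore form a tree of bounded height in which each tuple is a path from the root.

Label each node with the relation names and column arrangements of the tuples ending there. Two isomorphic sibling subtrees could be folded together, mapping $H$ into a proper subset of itself. So siblings are pairwise non-isomorphic, and induction on the height leaves finitely many possible trees. The query is the union of the finitely many critical instances, read as conjunctive queries. □

The critical instances of a UCQ have bounded size, so part 1 makes unfoldability decidable for workloads of UCQs.

## 5. EXACT BELIEF UPDATING

Let $N_i$ be the number of sampled worlds that contain $x_i$. The next statement extends [14, Thm. 1], which is the case $N=1$.

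**Proposition 1** *If $\theta_i$ has prior $\mathcal Be(a,b)$, then*

$$p[\theta_i\mid\mathcal E]=\sum_{r=0}^N\mathbb P[N_i=r\mid\mathcal E]\;\mathcal Be(a+r,\,b+N-r).$$

*For a mixture prior, the $r$-th density is the conjugate update of that mixture on $r$ successes in $N$ trials.*

Proof. Given the worlds, the density of $\theta_i$ is proportional to its prior times $\theta_i^{N_i}(1-\theta_i)^{N-N_i}$. Average over the worlds, conditioned on $\mathcal E$. □

A *tree evaluator* is a binary tree whose leaves are the tuples, each occurring once. The state of a leaf says whether its tuple is present. Each inner node $v$ has a table $f_v:\Sigma^2\to\Sigma$ that computes its state from those of its children. The state of the root determines the answer to every query in $\mathcal Q$.

**Lemma 4** *Given a tree evaluator with $|\Sigma|=O(1)$, $\mathsf{Update}(\mathcal Q)$ is solvable in polynomial time.*

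Proof. The $N$ worlds give each node a vector of $N$ states, whose distribution is invariant under permuting the worlds. Let $p_v(h)$ be the probability of one particular vector with histogram $h$.

At a leaf, $p_v$ takes the values $\mathbb E[\theta_i^r(1-\theta_i)^{N-r}]$, which are explicit rationals. The children $v',v''$ of an inner node depend on disjoint sets of tuples, so they are independent. Hence

$$p_v(h)=\sum_J\frac{\prod_c h_c!}{\prod_{c',c''}J_{c'c''}!}\;p_{v'}(\text{row sums of }J)\;p_{v''}(\text{column sums of }J).$$

Here $J$ ranges over the nonnegative integer matrices with $\sum_{f_v(c',c'')=c}J_{c'c''}=h_c$ for all $c$. There are at most $(N+1)^{|\Sigma|^2}$ of them.

At the root,

$$\mathbb P[\mathcal E]=\sum_{h^1,\dots,h^k}p_{\rm root}(h^1+\dots+h^k)\prod_j\frac{s!}{\prod_c h^j_c!},$$

where $h^j$ has total $s$ and puts exactly $t_j$ worlds in states that satisfy $q_j$.

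Zeroing all but the $r$-th entry at leaf $x_i$ preserves the symmetry, and the same recursion then yields $\mathbb P[\mathcal E,N_i=r]$. The product of the denominators at the leaves is a common denominator throughout, so all numbers have polynomial length. Apply Proposition 1. □

**Proof of Theorem 1(1).** By Lemma 3, all queries in $\mathcal Q$ are MSO-definable. Relativize their quantifiers to the active domain, and consider MSO types of their largest quantifier rank. Unfolding acts tuple by tuple, so we may evaluate the queries on the worlds of $\mathrm{unf}_\pi(D)$.

For a possibly empty prefix $z$ of a tuple of $D$, consider the structure formed by the present tuples that extend $z$. Its universe consists of the nonempty prefixes of $z$, which are named, and all extensions of $z$ that are elements of $\mathrm{unf}_\pi(D)$.

This structure is a union of pieces that share only named elements. There is one piece for each tuple ending at $z$. There is also one for each one-step extension of $z$, with the name of that extension forgotten. By Lemma 1(2), combining the pieces two at a time gives a tree evaluator whose states are types. Apply Lemma 4. □

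A read-once formula is a tree evaluator with two states, once unused tuples are attached by tables that ignore them. With Lemma 1(1), this proves the tractable part of Theorem 2(1).

## 6. HARDNESS OF APPROXIMATION

### 6.1 Switch Models

A *switch model* is an idealized prior. Each tuple has a rational value $p_i\in[0,1]$, and some tuples are *switches*. Independently, each switch is *on* ($\theta_i=p_i$) with a rational probability in $(0,1)$, and *off* ($\theta_i=0$) otherwise. Every other tuple has $\theta_i=p_i$.

A *configuration* $\omega$ is the set of switches that are on. We write $F_j(\omega)$ for the resulting probability of $q_j$.

**Lemma 5 (Smoothing)** *Given a switch model and evidence of positive probability, one can compute in polynomial time priors with at most two components that change every posterior mean by at most $2^{-n}$. If all switches have $p_i=1$, the resulting database is plain.*

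**Lemma 6 (Selection)** *Suppose we are given the values $p_i$, switches with integer costs, a configuration $\omega_0$ and $\gamma\in(0,1)$. Call $\omega$* admissible *if $|F_j(\omega)-F_j(\omega_0)|<\gamma$ for all $j$, and let its cost be the sum of the costs of its switches. Assume that:*

- *$1/\gamma$ and the absolute costs are polynomially bounded in $n$;*
- *each $F_j(\omega_0)$ is computable in polynomial time to any inverse-polynomial accuracy;*
- *some cheapest admissible configuration has exactly the same values $F_j$ as $\omega_0$.*

*Then one can compute in polynomial time switch probabilities and evidence under which, for large $n$, the cheapest admissible configurations have posterior mass at least $1-2^{-n/2}$.*

Both lemmas are proved in Appendix B.

All our reductions start from Lemma 1(3). Given a graph in which we seek $K_{m-1,m-1}$, add one vertex to each side, adjacent to the whole opposite side. Call the result $G$ and its new left vertex $u_1$. The input is a yes-instance exactly when $G$ contains $K_{m,m}$, and then some copy passes through $u_1$.

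Let $\Gamma$ be the disjoint union of $G$ and a *decoy* $K_{m,m}$, in which we mark a left vertex $u_2$. Write $A,B$ for the sides of $\Gamma$. A *biclique* is a copy of $K_{m,m}$ in $\Gamma$, so it either lies in $G$ or is the decoy. We may assume that $G$ is large.

For a tuple $f$ and designated elements $X,Y$, the *copy* $f[u,v]$ results from substituting $u\in A$ for $X$ and $v\in B$ for $Y$. We omit an argument that plays no role.

### 6.2 Simple Cases: Plain Databases

**Proposition 2** *If a homomorphism-closed query $q$ has a critical instance with a fork, then $\mathsf{Gap}(\{q\})$ is NP-hard on plain databases with $t_1=s$.*

Proof. Let $H$ be critical, with fork $\alpha,g,\beta$ on $X,Y$. For a splitting $P$ of $H\setminus\{\alpha,\beta\}$ that splits only $X$ and $Y$, form $H^P$ by adding a copy of $\alpha$ at every $X$-block and a copy of $\beta$ at every $Y$-block. The trivial splitting gives $H$. Choose a finest $P$ with $q(H^P)=1$.

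Call the $r$ tuples of $H^P$ that come from $H\setminus\{\alpha,\beta\}$ *light*. Designate the two blocks that occur in $g$ as the elements to be substituted, and let $D$ be the union of the copies $H^P[u,v]$ over all edges of $\Gamma$. Copies of light tuples get probability $\varepsilon$. The tuples $\alpha[u]$ and $\beta[v]$ are switches with value 1. All remaining tuples have probability 1.

Let a world $w$ satisfy $q$. It maps to $H$, so by criticality it contains a copy of every light tuple. Suppose it contains exactly one copy of each. These copies form a splitting $P'$ refining $P$, and $w$ maps to $H^{P'}$. Hence $P'=P$, and they all belong to $H^P[u,v]$ for a single edge $(u,v)$.

Moreover $\alpha[u]\in w$. Otherwise send $u$ to a new element, all other copies of $X$ to $X$, and all copies of $Y$ to $Y$. This maps $w$ to a splitting of $H$ that separates $g$ from $\alpha$ at $X$, contradicting criticality. Likewise $\beta[v]\in w$. Conversely, every world containing some $H^P[u,v]$ satisfies $q$.

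Let $U\subseteq A$ and $V\subseteq B$ be the vertices whose switches are on, and let $e(U,V)$ count the edges between them. Worlds with more than $r$ light copies have probability at most $(n\varepsilon)^{r+1}$. Therefore

$$\big|\varepsilon^{-r}F_1(\omega)-e(U,V)\big|\le2\varepsilon n^{r+1}.\tag{4}$$

Put $\rho=(2m-1)/(2m+1)$ and $s=16m^2n$. Give every switch odds $\rho^s$ of being on, and multiply the odds of $\alpha[u_2]$ by $2^{-2n}$. Let all $s$ answers be positive.

The sequence $y_j=\rho^jj^2/4$ has decreasing ratios $y_{j+1}/y_j$. The ratio is $(1-\frac1{4m^2})^{-1}$ at $j=2m-1$, and $1-\frac1{4m^2}$ at $j=2m$. Also $e(U,V)\le(|U|+|V|)^2/4$. So the score $\rho^{|U|+|V|}e(U,V)$ equals $y_{2m}$ on bicliques, and is at most $(1-\frac1{4m^2})y_{2m}$ on all other configurations.

Normalize the posterior weights by $(\varepsilon^ry_{2m})^s$. By (4), an $\varepsilon$ with polynomially many bits puts each weight within $\exp(-4n)$ of its limit as $\varepsilon\to0$. That limit is 1 for a biclique of $G$, is $2^{-2n}$ for the decoy, and is at most $\exp(-4n)$ for each of the at most $2^n$ other configurations.

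Thus $\alpha[u_2]$ is on with posterior probability $O(2^{-2n})$ if $G$ has a biclique, and $1-O(2^{-2n})$ otherwise. Apply Lemma 5. □

**Proof of Theorem 2.** For part 1, freeze the variables of a non-hierarchical $q$ into distinct elements. The resulting instance has a fork. It is critical, because a match must send each atom to the only tuple of its relation. So Proposition 2 applies. Part 2 follows from Lemma 3(2) and Proposition 2.

For part 3, $q_V$ can fail only if $R$ or $T$ is empty. On any tuple-independent database,

$$\mathbb P[\neg q_V]=\mathbb P[\neg q_1]\,\mathbb P[T=\emptyset]+\mathbb P[R=\emptyset]\,\mathbb P[\neg q_2]-\mathbb P[R=\emptyset]\,\mathbb P[T=\emptyset].$$

Hence $q_V$ is safe.

Pad $\Gamma$ with isolated vertices so that $|A|=|B|=\nu$. Give all tuples $R(u)$ and $T(v)$, for $u\in A$ and $v\in B$, probability $\varepsilon=1/(2n^2)$. For each edge, make $S(u,v)$ a switch with value 1 and cost $-2$. One decoy edge $x^*$ has cost $-1$ instead.

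If the edges that are on touch $i$ left and $j$ right vertices, then $\mathbb P[\neg q_V]=y^\nu(y^i+y^j-y^\nu)$, where $y=1-\varepsilon$. We have $y^\nu\ge1/2$ and

$$|y^i+y^j-2y^m|\ge\varepsilon\,|i+j-2m|-\varepsilon^2n^2.$$

Let $\omega_0$ be the decoy and $\gamma=\varepsilon/4$. Every admissible configuration has $i+j=2m$. It therefore has at most $m^2$ edges, with equality only for a biclique. All bicliques give the same query probability. So the cheapest admissible configurations are the bicliques of $G$ if there are any, and the decoy otherwise. Apply Lemmas 6 and 5 to $x^*$. □

### 6.3 General Case

Assume $\mathcal Q$ is not unfoldable. We first extract a fixed template from it.

**Lemma 7 (Template)** *There are a ranked instance $H^\star$, elements $X,Y$ and distinct tuples $g_0,\dots,g_{\ell+1}\in H^\star$, with $\ell\ge1$, having the following properties. The tuple $g_0$ contains $X$ but not $Y$, the tuple $g_{\ell+1}$ contains $Y$ but not $X$, and the others contain both. Moreover, one of two cases holds:*

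**(A)** *$\ell=1$, and some $q\in\mathcal Q$ has $c_q(H^\star)\neq0$, while $c_q$ vanishes on every proper splitting of $H^\star$ that keeps $g_0,g_1$ joined at $X$ and $g_1,g_2$ joined at $Y$.*

**(B)** *For each $0\le i\le\ell$ there are $q\in\mathcal Q$ and $H_i\subseteq H^\star$ such that $H_i$ contains $g_i,g_{i+1}$ and no other $g_h$, $c_q(H_i)\ne0$, and $c_q$ vanishes on every proper splitting of $H_i$ that keeps $g_i,g_{i+1}$ joined at $X$ or at $Y$.*

Proof. See Appendix B. □

**The instance.** Add two isolated edges to $\Gamma$, including their endpoints in $A$ and $B$. Let $D$ contain:

- $g_i[u,v]$, for every $i$ and every edge $(u,v)$;
- $f[u,v]$, for every other $f\in H^\star$ and every $(u,v)\in A\times B$.

The instance $D$ is ranked because it maps to $H^\star$. The copies of the $g_i$ on the two new edges are *probes*. All other copies of the $g_i$ are switches. The switches $g_0[u_1]$ and $g_0[u_2]$ are *flags*.

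Both flags get color 0. Each probe gets its own color. Every remaining tuple is colored by the template tuple it copies. The colors are $0,\dots,r$ for a constant $r$.

**Signatures.** Delete the switches that are off in $\omega$, and give every remaining tuple of color $c$ probability $z_c$. The probability of $q_j$ becomes a polynomial $\Phi_{j,\omega}(z_0,\dots,z_r)$. Let $\Psi_{j,\omega}$ be this polynomial with $1-z_0$ substituted for $z_0$.

Put $d=|H^\star|+2$. The *signature* of $\omega$ lists the coefficients of total degree at most $d$ in all the $\Psi_{j,\omega}$. The degree in $z_0$ is at most 2, so the signature determines all coefficients of $\Phi_{j,\omega}$ of degree at most $|H^\star|$.

**Lemma 8 (Separation)** *One can compute values $p_i$ that depend only on the color, with $p_i\ge1-\frac1{2n}$ for the flags, and a number $\gamma\ge n^{-O(1)}$, such that configurations with different signatures differ by at least $\gamma$ in some $F_j$. Each $F_j(\omega)$ is computable in polynomial time to any inverse-polynomial accuracy.*

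Proof. See Appendix B. □

For a configuration, let $U\subseteq A$ and $V\subseteq B$ be the vertices at which $g_0$ and $g_{\ell+1}$ are switched on. For $1\le i\le\ell$, let $W_i$ be the set of edges at which $g_i$ is switched on.

A configuration is *canonical* if $U\times V$ is a biclique through $u_1$ or $u_2$ and every $W_i$ equals $U\times V$. Once the off switches are deleted, any two canonical configurations are isomorphic as colored instances: permute $A$ and $B$, fixing the probes and sending flag to flag. So they have the same polynomials.

**Lemma 9** *Suppose $\omega$ has the canonical signature. Then $U$ contains $u_1$ or $u_2$, and $|W_i|\ge m^2$ for all $i$. If equality holds for all $i$, then $W_1=\dots=W_\ell\subseteq U\times V$.*

Proof. A *class* is the set of tuples of one color that remain under $\omega$. For classes $Z_i,\dots,Z_{i'}$ of copies of consecutive tuples $g_i,\dots,g_{i'}$, let $e(Z_i,\dots,Z_{i'})$ count the pairs $(u,v)$ with $g_h[u,v]\in Z_h$ for all $h$. Let $O_i$ and $O'_i$ be the singleton classes of the two probes that copy $g_i$. Note that $e$ vanishes on a probe class paired with a switch class, and on probes from different edges.

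Let $H$ be $H^\star$ in case (A), or some $H_i$ in case (B), and let $q$ be its query. Choose a class for each $g_h\in H$. Let $b(\cdot)$ be the coefficient, in the polynomial $\Phi$ of $q$, of the product of the variables of these classes and of the other tuples of $H$. The signature determines $b$.

In (2), this coefficient collects the sets $M$ with one tuple from each chosen color. Every splitting of such an $M$ is a splitting of $H$, since $M$ maps to $H$ bijectively on tuples. Exchanging the sums gives

$$b=\sum_{P\text{ a splitting of }H}c_q(H,P)\,\nu_P.$$

Here $\nu_P$ counts the assignments of vertices of $A$ to the $X$-blocks, and of $B$ to the $Y$-blocks, that place each $g_h$ in its class. The other tuples impose no constraint, because all their copies are present. A block that meets no $g_h$ just contributes a factor $|A|$ or $|B|$.

*Case (B).* By Lemma 7, the only contributions come from the trivial splitting and from splittings in which $g_i,g_{i+1}$ are joined at neither $X$ nor $Y$. Therefore

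$$b(Z,Z')=c\,e(Z,Z')+\kappa\,|Z||Z'|,$$

where $c\ne0$ and $\kappa$ do not depend on $\omega$ or on the classes. For switch classes, $b(Z,O_{i+1})=\kappa|Z|$ and $b(O_i,Z')=\kappa|Z'|$. Either $\kappa=0$, or the signature determines both sizes. In both cases it determines $e(Z,Z')$.

These counts must take their canonical values. So $m^2$ edges of $W_1$ start in $U$, and $m$ of them start at a flag. Also $|W_i\cap W_{i+1}|=m^2$ for $1\le i<\ell$, and $m^2$ edges of $W_\ell$ end in $V$. The claim follows.

*Case (A).* Grouping the splittings by which of the two joins they keep gives

$$\begin{aligned}b(Z_0,Z_1,Z_2)={}&c\,e(Z_0,Z_1,Z_2)+\kappa_1e(Z_0,Z_1)|Z_2|\\&+\kappa_2|Z_0|\,e(Z_1,Z_2)+\kappa_3|Z_0||Z_1||Z_2|,\end{aligned}$$

with $c\ne0$. For switch classes, the values $b(Z_0,O_1,O'_2)$, $b(O_0,Z_1,O_2)$ and $b(O_0,O'_1,Z_2)$ equal $\kappa_3|Z_0|$, $\kappa_3|Z_1|$ and $\kappa_3|Z_2|$. So the signature determines the last term for all arguments.

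Subtract that term. The arguments $(Z_0,Z_1,O_2)$ now give $\kappa_1e(Z_0,Z_1)$, and $(O_0,O_1,Z_2)$ give $\kappa_1|Z_2|$. So the second term is determined, and by symmetry so is the third. Hence $e(Z_0,Z_1,Z_2)$ takes its canonical value. This means that $m^2$ edges of $W_1$ lie in $U\times V$, and $m$ of them start at a flag. The claim follows. □

**Proof of Theorem 1(2).** Give cost 2 to the switches that copy $g_0$ or $g_{\ell+1}$, except that the flag $g_0[u_2]$ costs 3. All other switches cost $4m+2$. A canonical configuration costs

$$K=4m+(4m+2)\ell m^2$$

if it lies in $G$, and $K+1$ if it is the decoy. Let $\omega_0$ be the decoy configuration, and take $p_i$ and $\gamma$ from Lemma 8.

Let $\omega$ be admissible, with cost at most $K+1$. It has the canonical signature, so Lemma 9 applies. If some $|W_i|$ exceeded $m^2$, the cost would be at least $K+2$. Hence $W_1=\dots=W_\ell\subseteq U\times V$, which gives $|U||V|\ge m^2$. The cost bound also gives $|U|+|V|\le2m$. So $|U|=|V|=m$, and $\omega$ is canonical.

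The cheapest admissible configurations are therefore the canonical ones in $G$ if $G$ has a biclique, and the decoy otherwise. Apply Lemmas 6 and 5. The posterior mean of $g_0[u_2]$ is at most $2^{-n/2}+2^{-n}\le1/n$ in the first case. In the second it is at least

$$(1-2^{-n/2})\left(1-\tfrac1{2n}\right)-2^{-n}\ge1-\tfrac1n.\qquad\square$$

Mixtures are unnecessary when each fact must be confirmed by two sources. Let $\mathcal Q^\cap$ result from replacing every relation $R$ by the intersection of two base relations $R'$ and $R''$.

**Corollary 1** *Let $\mathcal Q$ consist of MSO-definable or homomorphism-closed queries. If $\mathcal Q$ is unfoldable, $\mathsf{Update}(\mathcal Q^\cap)$ is solvable in polynomial time. Otherwise $\mathsf{Gap}(\mathcal Q^\cap)$ is NP-hard on plain databases.*

Proof. For the algorithm, replace each leaf of the evaluator by a conjunction of two leaves. For hardness, duplicate every tuple of the switch model above. Its $R''$-version has fixed probability $p_i$. Its $R'$-version has value 1, and is a switch exactly when the original was. The posterior over configurations is unchanged, and Lemma 5 now gives plain priors. Ask about the $R'$-version of $g_0[u_2]$. □

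## 7. RELATED WORK

The closest work is [14], extended to Dirichlet priors in [15]. Meneghetti and Ben Amara [13] introduce exchangeable query answers. Inference in their model has been pursued by Gibbs sampling and variational methods [3, 8, 13]. Unless RP = NP, no polynomial-time method can have a nontrivial worst-case additive guarantee on the hard workloads identified here.

Dalvi and Suciu [6] classify exact probability computation for UCQs. Fink and Olteanu [7] treat a non-repeating fragment with negation, and Amarilli and Ceylan [2] treat homomorphism-closed queries of arity two. These results concern known tuple probabilities, and our hardness proofs do not use them. Theorem 2(3) shows that the boundary for updating differs from safety.

Jha and Suciu [9] characterize the UCQs with compact OBDDs as the inversion-free ones, and separate them from the safe ones using $q_V$. Amarilli, Bourhis and Senellart [1] explain the tractability of inversion-free UCQs by unfolding. We take both notions from these papers. What we add is their use for arbitrary queries and the proof that non-unfoldability implies inapproximability.

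Nakamura, Nishino and Yasuda [16] compute the variance of a weighted model count on structured d-DNNFs, and prove hardness on more general circuits. Lemma 4 combines this kind of bottom-up moment computation with the histogram technique of lifted inference [17].

Expansion (1) adapts the homomorphism basis of Curticapean, Dell and Marx [4] and the fractures of Roth, Schmitt and Wellnitz [19]. Dagum and Luby [5] prove inapproximability for Bayesian networks given as input, whereas our queries are fixed. Sontag and Roy [20] use nearly degenerate Dirichlet priors to prove hardness of posterior sampling in topic models.

## 8. CONCLUSIONS AND FUTURE WORK

For FO, MSO and Datalog workloads with Beta-mixture priors, belief updating from repeated answers is either exactly tractable or NP-hard to approximate, and unfoldability decides which. With single Beta priors, the classification is complete for each self-join-free conjunctive query, for unbounded Datalog queries and for the workloads of Corollary 1.

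We have not proved that every non-unfoldable workload is hard on plain databases. Our reductions also use polynomially many answers and hyper-parameters that may be exponentially large or small. Approximation with moderate priors, or with a bounded number of answers, is not classified here.

## APPENDIX

### A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $n,\ k,\ s$ | Number of tuples, queries, and answers per query |
| $N$ | Number of sampled worlds, $ks$ |
| $F_j$ | Probability of $q_j$ given the hidden parameters |
| $\langle\theta_i\rangle_{\mathcal E}$ | Posterior mean of $\theta_i$ |
| $c_q(H)$ | Coefficient of $H$ in expansion (1) |
| $\mathcal F$ | Instances with a nonzero coefficient |
| $\omega$ | Set of switches that are on |
| $H^\star$ | Template of the general reduction |

### B. PROOFS

**Proof of Lemma 5.** Draw one extra world $w$. Then

$$\langle\theta_i\rangle_{\mathcal E}=\mathbb P[\mathcal E,\ x_i\in w]\,/\,\mathbb P[\mathcal E].$$

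In the switch model, $\mathbb P[\mathcal E]$ is a positive rational whose denominator has polynomial length. So it is at least $2^{-\mathrm{poly}}$, for an explicit polynomial in the input size.

Let $L$ be a large integer. Replace each point mass at $p$ by $\mathcal Be(1+Lp,\,1+L(1-p))$. Its mean squared distance from $p$ is at most $\frac1{4(L+3)}+\frac1{(L+2)^2}\le\frac1L$. The law of the $N+1$ draws of that tuple therefore moves by at most $(N+1)L^{-1/2}$ in total variation.

For a switch with value 1 that is on with probability $\rho$, use the single density $\mathcal Be(\rho/L,(1-\rho)/L)$ instead. The first draw is Bernoulli($\rho$), and each later draw differs from it with probability $2\rho(1-\rho)/(L+1)\le1/L$. So the same bound holds.

The numerator and denominator above each change by at most $n(N+1)L^{-1/2}$. An $L$ with polynomially many bits thus suffices. □

**Proof of Lemma 6.** Put $\lambda=2^{-2n}$, and give a switch of cost $c$ odds $\lambda^c$ of being on. Let $K$ be the sum of the absolute costs. Choose a polynomially bounded $s\ge4/\gamma$ with $\exp(-s\gamma^2/2)\le\lambda^{K+1}$.

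Compute $\tau_j\in[0,1]$ within $1/(2s(s+1))$ of $F_j(\omega_0)$, and let $t_j$ be a mode of Binomial$(s,\tau_j)$. The mode has probability at least $1/(s+1)$. Replacing $\tau_j$ by $F_j(\omega_0)$ changes the binomial law by at most $1/(2(s+1))$ in total variation. Hence

$$\mathbb P[\mathcal E\mid\omega_0]\ge(2s+2)^{-k}.$$

Also $|t_j/s-F_j(\omega_0)|\le2/s\le\gamma/2$. An inadmissible $\omega$ therefore has $|F_j(\omega)-t_j/s|\ge\gamma/2$ for some $j$. By Hoeffding's inequality, $\mathbb P[\mathcal E\mid\omega]\le\lambda^{K+1}$.

Posterior weights are proportional to $\lambda^{\mathrm{cost}(\omega)}\,\mathbb P[\mathcal E\mid\omega]$. Let $c^*$ be the least admissible cost. By hypothesis, some cheapest admissible configuration has weight at least $\lambda^{c^*}(2s+2)^{-k}$. Every configuration that is inadmissible or costs more than $c^*$ has weight at most $\lambda^{c^*+1}$, since costs differ by at most $K$. Together these have posterior mass at most $2^n\lambda(2s+2)^k$, which is below $2^{-n/2}$ for large $n$. □

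**Proof of Lemma 7.** Suppose first that some $H$ with $c_q(H)\ne0$, for $q\in\mathcal Q$, has a fork $g_0,g_1,g_2$. Among its splittings that keep both joins and have nonzero $c_q$, choose a finest one. It still contains the fork, and it satisfies (A).

Now suppose that no member of $\mathcal F$ has a fork. By Lemma 2 there is an inversion. Take a shortest one, $\sigma_1,\dots,\sigma_\ell$, whose ports are then distinct. Choose witnesses in $\mathcal F$:

- $H_0$, for the anchoring of $\sigma_1$;
- $H_i$, for the link between $\sigma_i$ and $\sigma_{i+1}$, when $0<i<\ell$;
- $H_\ell$, for the anchoring of the reverse of $\sigma_\ell$.

In $H_i$, call the witnessing tuples $g_i,g_{i+1}$, and name the elements so that $g_h$ carries $(X,Y)$ at $\sigma_h$ for $1\le h\le\ell$. Fix a query $q$ with $c_q(H_i)\ne0$. Replace $H_i$ by a finest splitting with nonzero $c_q$ among those that keep $g_i,g_{i+1}$ joined at whichever of $X,Y$ they share. It remains a witness.

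For $i=0$ and $i=\ell$, this choice already gives the vanishing required in (B). For $0<i<\ell$, it handles the splittings that keep both joins. A splitting in $\mathcal F$ that kept only the join at $X$ would anchor $\sigma_{i+1}$. One that kept only the join at $Y$ would anchor the reverse of $\sigma_i$. Either would shorten the inversion, so these coefficients vanish too.

Form $H^\star$ by gluing $H_0,\dots,H_\ell$ in order. At step $i$, identify the two versions of $g_i$ column by column, and keep all other elements of $H_i$ fresh. Each $H_i$ embeds in the result, and all share $X$ and $Y$. The result is ranked: at each step the two linear orders agree on the elements of $g_i$, so they have a common extension. The tuples $g_1,\dots,g_\ell$ are distinct because their ports are.

It remains to check that $H_i$ contains no other $g_h$. Suppose it does, with $1\le h\le\ell$. If $0<i<\ell$, this links two non-consecutive ports of the path. If $i=0$, it anchors $\sigma_h$ with $h>1$. If $i=\ell$, it anchors the reverse of $\sigma_h$ with $h<\ell$. Each possibility shortens the inversion.

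Finally, suppose $g_0\in H_i$ with $i>0$. For $i<\ell$ this anchors $\sigma_{i+1}$, again shortening the inversion. For $i=\ell$ it gives a fork in $H_\ell$. The case of $g_{\ell+1}$ is symmetric. So (B) holds. □

**Proof of Lemma 8.** Define the constants

$$\mu=(d+1)^{r+1},\qquad \Lambda=(d+1)\mu,\qquad w_c=\mu+(d+1)^c\quad(0\le c\le r).$$

Give $z_c$ weight $w_c$. By uniqueness of expansions in base $d+1$, the monomials of degree at most $d$ have distinct weights, all below $\Lambda$. Every other monomial has weight at least $\Lambda$.

Put $\varepsilon=(3n)^{-\Lambda}/8$. Give the flags value $1-\varepsilon^{w_0}$, and give tuples of color $c>0$ value $\varepsilon^{w_c}$. Then

$$F_j(\omega)=\Psi_{j,\omega}(\varepsilon^{w_0},\dots,\varepsilon^{w_r})=\sum_{h\ge0}\eta_h\,\varepsilon^h.$$

The $\eta_h$ are integers, and those with $h<\Lambda$ include the part of the signature belonging to $q_j$.

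The polynomial $\Psi_{j,\omega}$ arises by identifying variables in the multilinear extension of a Boolean function of at most $n$ variables, namely the lineage with the flags complemented. In that extension, a coefficient of degree $i$ has absolute value at most $2^i$. Only degrees $i\le h$ contribute to $\eta_h$, so

$$|\eta_h|\le\sum_{i\le h}(2n)^i\le(3n)^h.$$

If two configurations have different signatures, then for some $j$ their series first differ at an index $h<\Lambda$. Their values of $F_j$ differ by at least

$$\varepsilon^h-2\sum_{h'>h}(3n\varepsilon)^{h'}\ \ge\ \varepsilon^h\big(1-4(3n)^{h+1}\varepsilon\big)\ \ge\ \varepsilon^h/2\ \ge\ \varepsilon^\Lambda.$$

Take $\gamma=\varepsilon^\Lambda$.

Truncating the series after index $h$ causes an error of at most $2(3n\varepsilon)^{h+1}\le2n^{-h-1}$. For constant $h$, the retained coefficients are computable in polynomial time from the values of $q_j$ on instances with at most $h+2$ tuples. Up to isomorphism, these values form a fixed finite table. □
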